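# IRD: Certified Backdoor Detection at Any Trigger Norm with an Optimal Query Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

A backdoored classifier outputs an attacker's target label on inputs that carry a trigger. The certified detector CBD of Xiang, Xiong and Li guarantees detection only for triggers whose $\ell_2$ norm is comparable to the smoothing noise level, and its authors left large triggers, such as rotations, as an open problem. We show that certification is governed by the Shannon capacity $C$ of the trigger family, viewed as the input set of a Gaussian channel. For every compact family in dimension $d$, whatever its norm, our *information-radius detector* (IRD) offers 1) guaranteed detection of all attacks above a calibrated robustness threshold, 2) a false positive bound of the same form as CBD's, and 3) a threshold that is asymptotically within any fixed $\varepsilon$ of the best possible. It makes $d\,e^{C+O(\sqrt{C+1})}$ label queries. Conversely, for every additive or label-preserving family, any black-box detector needs $e^{C-O(\sqrt{C+1})}$ queries. Both bounds follow from a dimension-free concentration inequality for the likelihood ratio between a Gaussian and an arbitrary Gaussian location mixture.

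## 1 Introduction

Backdoor detection asks whether a trained classifier contains a trigger, when neither the training set nor triggered inputs are available. Xiang, Xiong and Li [1] gave the first certificate for this task. Their detector CBD catches every attack with perturbation norm $\Delta$ and noise robustness $\pi$ such that

$$\Delta<\sigma\big(\Phi^{-1}(\pi)-\Phi^{-1}(\tau_{\rm CBD})\big).\tag{1}$$

Here $\sigma$ is the noise level, $\Phi$ is the standard normal CDF, and $\tau_{\rm CBD}$ is calibrated on benign shadow models. To our knowledge, (1) is still the best certificate for this problem.

With $K$ classes, $\tau_{\rm CBD}\ge1/K$ always holds. For $K=10$ and $\pi=0.99$, condition (1) therefore fails once $\Delta\ge3.61\sigma$, however well the benign models behave. A rotation or an inserted object can move an image by order $\sqrt d$. The conclusion of [1] asks for certificates that cover such triggers.

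We answer this question and determine the cost in queries. Our contributions are as follows.

- We certify arbitrary trigger families with no restriction on the norm (Theorem 4.1). The guarantee accounts for sampling error and, up to that error, contains (1) as a special case.
- We show that the certified threshold is asymptotically optimal, even among white-box detectors (Theorem 4.3).
- We prove that the optimal exponent of the query count is the capacity of the family (Theorem 4.4 and Corollary 4.5). A label-preserving family can be certified with polynomially many queries if and only if its capacity is $O(\log d)$.

## 2 Related Work

**Backdoor Detection.** Trigger inversion searches a family for an effective trigger [2], sometimes on a smoothed classifier [3], but does not guarantee detection. Network verification [4] needs the weights. The later certified method RPP [5] detects poisoned training samples, which is a different task. Khaddaj et al. [6] observed that planted triggers can be indistinguishable from natural features. That observation underlies Theorem 4.3(b).

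**Query Bounds and Smoothing.** Query lower bounds are known for adversarial attacks [7] and for trigger recovery in particular finite families of models [8]. Inequality (1) rests on the Neyman–Pearson certificate of Cohen et al. [9]. Further noise distributions can tighten that certificate [10], and gridding extends it to low-dimensional transformations [11]. None of these works characterizes the cost of a general family.

**Techniques.** We use truncated importance sampling [12]. Chatterjee and Diaconis [13] showed that importance sampling needs about $e^{\rm KL}$ samples *provided* the log-likelihood ratio concentrates. Our lower bound uses the threshold sets of channel coding [14]. The concentration bounds for Gaussian channels that we know of involve the dimension or a power constraint, e.g. [15]. Ours (Lemma A.1) involves only the divergence. Its reduction to one dimension by Ehrhard's inequality [16] follows Paouris and Valettas [17] and Gozlan et al. [18], and the bound $\psi(a)\le a^2/2$ in its proof is from [18].

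## 3 Detection Method

### 3.1 Problem Definition

**Threat Model.** We keep the setting of [1]. The attacker supplies any measurable classifier $f:\mathbb R^d\to\{1,\dots,K\}$, with $K\ge2$. Each model comes with clean samples $x_1,\dots,x_K$ satisfying $f(x_k)=k$. Write $P_y=\mathcal N(y,\sigma^2I)$ and $p_t(y)=P_y(f=t)$. An attack with trigger $\delta:\mathbb R^d\to\mathbb R^d$ and target $t$ has robustness and norm

$$\pi=\min_k p_t(\delta(x_k)),\qquad \Delta=\max_k\|\delta(x_k)-x_k\|_2 .$$

**Goal of the Defender.** The defender can query labels of $f$ and has $N$ benign shadow models. It must state a condition that guarantees an alarm, while bounding the false positive rate (FPR). CBD uses the local dominant probability $s(f)=\max_t\frac1K\sum_kp_t(x_k)$. Its threshold $\tau_{\rm CBD}$ is the $b$-th largest shadow value, where $b$ is set by the significance level and the outlier adjustment.

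### 3.2 Overview of IRD

**Key Intuition.** CBD probes $f$ with one Gaussian per sample. A mixture of Gaussians can be statistically close to many distant triggers at once. We show that the log-likelihood ratio against any such mixture concentrates almost as it does against a single Gaussian, with $\sqrt{2\,\mathrm{KL}}$ in place of $\Delta/\sigma$.

**Outline.** IRD draws one batch of queries from the mixture. It reweights this batch to estimate the robustness of every trigger in the family, and calibrates the largest estimate on the shadow models.

### 3.3 Definition of the Information Radius

**Definition 3.1 (Trigger Family).** A trigger family is a set $\mathcal T$ of maps whose tuples $(\delta(x_1),\dots,\delta(x_K))$ form a nonempty compact set. Put $V_k=\{\delta(x_k):\delta\in\mathcal T\}$ and

$$S(f)=\max_{t}\ \max_{\delta\in\mathcal T}\ \min_k\ p_t(\delta(x_k)).$$

**Definition 3.2 (Information Radius).** Given probability measures $\lambda_1,\dots,\lambda_K$ on $\mathbb R^d$, called priors, let $\nu_k=\int P_u\,\lambda_k(du)$. Define

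$$\rho(\delta)=\max_k\sqrt{2\,\mathrm{KL}(P_{\delta(x_k)}\|\nu_k)},\qquad \rho=\sup_{\delta\in\mathcal T}\rho(\delta).$$

**Definition 3.3 (Capacity).** For compact $V$, let $C(V)$ be the maximum mutual information $I(Y;Y+\sigma Z)$ over random $Y\in V$, where $Z\sim\mathcal N(0,I)$ is independent of $Y$. The capacity of $\mathcal T$ is $C=\max_kC(V_k)$. Logarithms are natural.

> **Remarks:** (1) Point masses at the $x_k$ give CBD's probes and $\rho(\delta)=\Delta/\sigma$. (2) The redundancy–capacity theorem [19] states that $C(V)=\min_\nu\sup_{y\in V}\mathrm{KL}(P_y\|\nu)$. The minimum is attained by the mixture $\nu^*$ of a capacity-achieving prior $\lambda^*$ on $V$, and $\mathrm{KL}(P_y\|\nu^*)=C(V)$ for $\lambda^*$-almost every $y$. The best priors therefore give $\rho=\sqrt{2C}$.

### 3.4 IRD Detection Procedure

Fix an accuracy $\varepsilon\in(0,\frac12]$, a failure probability $\zeta\in(0,\frac12]$ and a rank $b\in\{1,\dots,N\}$. With $c_0$ a sufficiently large absolute constant, set

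$$n=\exp\!\Big(\tfrac12(\rho+1)^2+(\rho+1)\,\Phi^{-1}(1-\tfrac\varepsilon3)\Big),\qquad J=\Big\lceil \frac{c_0\,n}{\varepsilon^2}\Big(d\log n+\log\frac K\zeta\Big)\Big\rceil .$$

**1)** For each $k$, query $f$ at independent points $z_{k,1},\dots,z_{k,J}\sim\nu_k$. For $y\in\mathbb R^d$ define

$$\hat p_{k,t}(y)=\frac1J\sum_{j=1}^J\mathbf 1\{f(z_{k,j})=t\}\,\min\Big\{\frac{dP_y}{d\nu_k}(z_{k,j}),\,n\Big\}.$$

**2)** Without further queries, compute

$$\hat S(f)=\min\Big\{1,\ \tfrac{2\varepsilon}3+\max_t\max_{\delta\in\mathcal T}\min_k\hat p_{k,t}(\delta(x_k))\Big\}.$$

**3)** Score each shadow model in the same way, with independent randomness. Let $\tau$ be the $b$-th largest shadow score.

**4)** Raise an alarm if $\hat S(f)>\tau$.

## 4 IRD Certification

Complete proofs are in Appendix A.

**Theorem 4.1 (Detection Guarantee at Any Norm).** *For every family, choice of priors and classifier $f$, IRD makes $KJ$ non-adaptive label queries to $f$, and with probability at least $1-\zeta$,*

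$$S(f)\le\hat S(f)\le S(f)+\varepsilon.\tag{2}$$

*On this event, it detects every attack $(\delta,t)$ with $\pi>\tau$ and*

$$\Delta_{\mathcal T}<\sigma\big(\Phi^{-1}(\pi)-\Phi^{-1}(\tau)\big),\qquad \Delta_{\mathcal T}:=\min_{\delta'\in\mathcal T}\max_k\|\delta(x_k)-\delta'(x_k)\|_2.\tag{3}$$

*In particular, every attack with $\delta\in\mathcal T$ and $\pi>\tau$ is detected, whatever its norm. With the best priors and fixed $K,\varepsilon,\zeta$, the number of queries is at most $d\,e^{C+O(\sqrt{C+1})}$.*

*Proof (sketch).* For $y\in V_k$, the ratio $dP_y/d\nu_k$ exceeds $n$ with $P_y$-probability at most $\varepsilon/3$, by Lemma A.1. So truncation adds little bias. The truncated ratios have pseudo-dimension at most $d+1$, so one batch serves all triggers. ∎

> **Remarks:** (1) The main difficulty is the size of $n$. Markov's inequality alone would require $n=e^{O((C+1)/\varepsilon)}$. (2) Unlike $\tau_{\rm CBD}$, the threshold $\tau$ has no floor at $1/K$. If a benign model keeps the correct label with probability at least $1-\eta$ under every trigger in $\mathcal T$ plus noise, then $S\le\eta$.

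**Theorem 4.2 (FPR).** *Suppose the shadow scores are i.i.d. and stochastically dominate the score of an independent benign model. Then the FPR conditional on the shadow scores is stochastically dominated by $\mathrm{Beta}(b,N+1-b)$. Its mean is at most $b/(N+1)$.*

> **Remarks:** This is the standard conformal bound [20], with the assumption of [1] applied to our score. The assumption holds automatically when shadow and benign models have the same law.

**Theorem 4.3 (Quality of the Threshold).**

*(a) Let $\mathcal T$ consist of all triggers with $\Delta\le r$. If IRD and CBD use the same shadow models, samples and rank, then with probability at least $1-N\zeta$,*

$$\tau\le\Phi\big(\Phi^{-1}(\tau_{\rm CBD})+r/\sigma\big)+\varepsilon.$$

*(b) Let $\mathcal T$ be arbitrary and let the shadow models be i.i.d. from the benign law. Suppose some detector, possibly white-box, has FPR at most $\alpha$ and flags every $f$ with $S(f)\ge\pi_0$ with probability at least $1-\zeta$. If $b\ge(\alpha+2\zeta+\xi)N$ with $\xi>0$, then $\tau<\pi_0+\varepsilon$ with probability at least $1-e^{-2N\xi^2}$.*

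> **Remarks:** For $r=0$, part (a) shows that (3) recovers the whole region (1), up to the sampling error that (1) omits. Part (b) says that IRD matches any robustness level that can be certified for the family, up to $\varepsilon$, with an excess FPR of $2\zeta+O(N^{-1/2})$.

For the converse, fix the samples and a level $\pi=\Phi(a)$ with $a>0$. A detector *certifies* $\mathcal T$ if it flags every $f$ with $S(f)\ge\pi$ with probability at least $2/3$.

Call $\mathcal T$ *additive* if it equals $\{x\mapsto x+v:v\in U\}$ for a compact set $U$. Call it *label-preserving* if some classifier $f^*$ satisfies $P_{\delta(x_k)}(f^*=k)\ge\pi$ for all $\delta\in\mathcal T$ and all $k$. This means that the true class remains recognizable after the trigger and the noise are applied.

**Theorem 4.4 (Query Lower Bound).** *Suppose a detector certifies $\mathcal T$ with FPR at most $1/3$, using at most $Q$ adaptive label queries to the inspected model. It may know the benign law and use unlimited computation. Then*

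$$Q\ge\frac1{3K}\exp\big(C-a\sqrt{2C}\big)$$

*in each of the following cases:*

*(a) $\mathcal T$ is additive and the benign law is arbitrary;*

*(b) $\mathcal T$ is label-preserving and the benign law is a point mass at a suitable $f_0$ with $S(f_0)\le1-\pi$.*

*Proof (sketch).* The attacker draws a trigger from the capacity-achieving prior and relabels the region where its likelihood ratio is large. Lemma A.1 makes this attack robust, yet any fixed query rarely falls in the region. ∎

**Corollary 4.5 (Capacity Law).** *Let $\mathcal T$ be label-preserving. Let $Q^*$ be the least query budget that suffices to certify $\mathcal T$ with FPR at most $1/3$, for every benign law supported on $\{S\le1-\pi\}$. With constants depending only on $K$ and $\pi$,*

$$C-O(\sqrt{C+1})\ \le\ \log Q^*\ \le\ C+O(\sqrt{C+1})+\log d.$$

*In particular, $Q^*$ is polynomial in $d$ if and only if $C=O(\log d)$.*

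When benign models rarely mislabel the probes, both the factor $d$ and the maximization over $\mathcal T$ can be removed.

**Theorem 4.6 (Search-Free Variant).** *Let $s_\nu(f)=\max_t\min_k\nu_k(f=t)$. Every attack $(\delta,t)$ with robustness $\pi>0$ forces*

$$s_\nu(f)\ge\Phi\big(\Phi^{-1}(\min\{\pi,\tfrac12\})-\rho(\delta)-1\big).$$

*Let $\beta$ denote the right side with $\rho$ in place of $\rho(\delta)$. Then $O(K\beta^{-1}\log(K/\zeta))$ queries distinguish $S(f)\ge\pi$ from $s_\nu(f)\le\beta/2$ with error at most $\zeta$. With the best priors and fixed $K,\pi,\zeta$, this is $e^{C+O(\sqrt{C+1})}$ in every dimension.*

## 5 Examples

The following bound comes with explicit priors.

**Proposition 5.1.** *Suppose each $V_k$ is covered by $M$ sets of the form*

$$\{y:\ \|\Pi(y-c)\|_2\le R,\ \ \|(I-\Pi)(y-c)\|_2\le r\},$$

*each with its own center $c$ and rank-$p$ orthogonal projection $\Pi$. The uniform mixture of the laws $\mathcal N(c,R^2\Pi/p)$, used as the prior, gives*

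$$C\le\frac{\rho^2}2\le\log M+\frac p2\log\Big(1+\frac{R^2}{p\sigma^2}\Big)+\frac{r^2}{2\sigma^2}.$$

*For $p=0$, use point masses at the centers and omit the middle term.*

**Rotational and subject-based triggers.** Suppose a trigger selects one of $M_0$ transformations or objects and a pose in $[0,1]^q$. Assume the resulting image is $\ell$-Lipschitz in the pose, from $\ell_\infty$ to $\ell_2$. The attacker may also add any sample-specific perturbation of norm at most $r$. Gridding the pose and taking $p=0$ gives

$$C\le\log M_0+q\log(1+\ell/\sigma)+\tfrac12\big(r/\sigma+\tfrac12\big)^2 .$$

Rotations are the case $M_0=q=1$. The query count is polynomial in $d$ when $q$ is fixed, $M_0$ and $\ell/\sigma$ are polynomial, and $r=O(\sigma\sqrt{\log d})$. Such triggers can have norm of order $\sqrt d$, so (1) does not apply. Testing every point of an $\varepsilon\sigma$-net would take exponentially many queries once $r\ge\sigma$.

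**Patch triggers.** If a trigger overwrites $p$ coordinates, at one of $L$ positions, with arbitrary values in $[0,1]$, then $C\le\log L+\frac p2\log(1+\frac1{4\sigma^2})$. For fixed $p$, the cost is polynomial in $1/\sigma$.

**Low-frequency triggers.** Additive triggers of norm at most $R$ in a known $p$-dimensional subspace have $C\le\frac p2\log(1+\frac{R^2}{p\sigma^2})$. For fixed $p$, the cost is polynomial in $R/\sigma$.

## 6 Conclusion

Triggers of any norm can be certified at a nearly optimal threshold, and the capacity of the trigger family gives the optimal query exponent. Several limitations remain. The defender must choose a family, and a larger family can raise the threshold. Our bounds count queries: Step 2 may need exponential time for high-dimensional families. The upper and lower bounds in Corollary 4.5 differ by a factor $d$ as well as by lower-order terms in the exponent. We have not evaluated IRD experimentally.

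## Appendix A: Proofs of Theorems

Rescale so that $\sigma=1$. Let $\gamma=P_0$ and let $\varphi_y$ be the density of $P_y$. Besides the redundancy–capacity theorem, we use three published results.

**Gaussian shift bound [9].** For measurable $A$,

$$P_{y'}(A)\ge\Phi\big(\Phi^{-1}(P_y(A))-\|y-y'\|_2\big).\tag{4}$$

**Ehrhard's inequality [16].** For closed convex sets $A,B$ of positive measure and $\theta\in(0,1)$,

$$\Phi^{-1}\big(\gamma(\theta A+(1-\theta)B)\big)\ge\theta\,\Phi^{-1}(\gamma(A))+(1-\theta)\,\Phi^{-1}(\gamma(B)).$$

**Relative approximation [21].** Let $\mathcal G$ be a pointwise measurable class of $[0,1]$-valued functions with pseudo-dimension at most $D$. Let $\eta,\kappa,\zeta'\in(0,\frac12]$. An i.i.d. sample of size $O(\eta^{-2}\kappa^{-1}(D\log\frac1\kappa+\log\frac1{\zeta'}))$ suffices to ensure, with probability at least $1-\zeta'$, that the empirical means satisfy

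$$|\hat{\mathbb E}g-\mathbb Eg|\le\eta\,(\hat{\mathbb E}g+\mathbb Eg+\kappa)\quad\text{for all }g\in\mathcal G.$$

### A.1 Concentration of the Likelihood Ratio

**Lemma A.1.** *Let $\lambda$ be any probability measure on $\mathbb R^d$, let $\nu=\int P_u\,\lambda(du)$, and let $y\in\mathbb R^d$. Put $L_y=dP_y/d\nu$ and $r=\sqrt{2\,\mathrm{KL}(P_y\|\nu)}$.*

*(a) For $a\ge0$, $\ P_y\big(\log L_y>\frac12(r+1)^2+(r+1)a\big)\le\Phi(-a)$.*

*(b) For $0\le a\le r$, $\ P_y\big(\log L_y\ge\frac12r^2-ra\big)\ge\Phi(a)$.*

*(c) If $a\le0$ and $P_y(A)\ge\Phi(a)$, then $\nu(A)\ge\Phi(a-r-1)$.*

*Proof.* **Reduction to one dimension.** Define

$$F(z)=-\log L_y(y+z)=\log\int e^{\langle u-y,z\rangle-\|u-y\|_2^2/2}\,\lambda(du).$$

The integrand is at most $e^{\|z\|_2^2/2}$, so $F$ is finite. It is convex by Hölder's inequality. For $Z\sim\gamma$, we have $\mathbb Ee^{F(Z)}=1$ and $\mathbb EF(Z)=-r^2/2$. The latter is finite because $F$ has an affine minorant.

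Let $\psi(a)=\min\{s:\gamma(F\le s)\ge\Phi(a)\}$. This function is finite and nondecreasing, and $\psi(G)$ has the law of $F(Z)$ when $G\sim\mathcal N(0,1)$. Convexity of $F$ gives

$$\{F\le\theta\psi(a)+(1-\theta)\psi(a')\}\ \supseteq\ \theta\{F\le\psi(a)\}+(1-\theta)\{F\le\psi(a')\}.$$

By Ehrhard's inequality, the right side has measure at least $\Phi(\theta a+(1-\theta)a')$. Hence $\psi$ is convex.

**Supporting lines.** If $sa+c\le\psi(a)$ for all $a$, then $e^{c+s^2/2}\le\mathbb Ee^{\psi(G)}=1$, so $c\le-s^2/2$. Using the supporting line at a point $a$, we get

$$\psi(a)\le sa-s^2/2\le a^2/2.\tag{5}$$

Write $\psi(0)=-m^2/2$ with $m\ge0$. A supporting line at $0$ has $c=-m^2/2$, so its slope is at most $m$. Therefore

$$\psi(a)\ge ma-m^2/2\qquad(a\le0).\tag{6}$$

For any $w\in[0,m]$, we have $\psi(0)\le-w^2/2$, and (5) gives $\psi(w)\le w^2/2$. The chord over $[0,w]$ yields

$$\psi(a)\le wa-w^2/2\qquad(0\le a\le w).\tag{7}$$

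**Comparing $m$ with $r$.** Jensen's inequality gives $\psi(0)\le\mathbb E\psi(G)$, so $r\le m$. In the other direction, for all real $a$,

$$\psi(a)\le-\tfrac12m^2+ma_++\tfrac12(a-m)_+^2 .$$

This follows from monotonicity for $a\le0$, from (7) with $w=m$ for $0\le a\le m$, and from (5) for $a\ge m$.

We have $2\,\mathbb EG_+<0.8$ and $\mathbb E(G-1)_+^2=2\Phi(-1)-\Phi'(1)<0.1$. If $m\ge1$, taking expectations gives

$$r^2\ge m^2-0.8\,m-0.1\ge(m-1)^2.$$

Thus $r\le m\le r+1$, the upper bound being trivial when $m<1$.

**The three claims.** Under $P_y$, the variable $\log L_y$ has the law of $-\psi(G)$.

For (a), on $\{G\ge-a\}$, monotonicity and (6) give $-\psi(G)\le m^2/2+ma$. Now use $m\le r+1$.

For (b), on $\{G\le a\}$, monotonicity and (7) with $w=r$ give $-\psi(G)\ge r^2/2-ra$.

For (c), the integral of a nonnegative variable over an event of probability at least $\Phi(a)$ is at least the integral of its quantile function over $(0,\Phi(a))$. By (6),

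$$\nu(A)=\mathbb E\big[e^{F(Z)}\mathbf 1\{y+Z\in A\}\big]\ge\int_{-\infty}^ae^{\psi(u)}\,d\Phi(u)\ge\Phi(a-m)\ge\Phi(a-r-1).\qquad∎$$

### A.2 Proof of Theorem 4.1

Fix $k$ and $t$. Let $q$ be the density of $\nu_k$, let $L_y=\varphi_y/q$, and put $\bar p(y)=\mathbb E\hat p_{k,t}(y)=\int_{\{f=t\}}\min\{\varphi_y,nq\}$.

**Bias.** For $y\in V_k$, apply Lemma A.1(a) with $r\le\rho$ and $a=\Phi^{-1}(1-\varepsilon/3)$. This gives

$$0\le p_t(y)-\bar p(y)\le P_y(L_y>n)\le\varepsilon/3.$$

**Sampling error.** Consider the functions $g_y(z)=\mathbf 1\{f(z)=t\}\min\{L_y(z)/n,1\}$ for $y\in\mathbb R^d$. They have the form

$$g_y(z)=\chi_z\big(\langle y,z\rangle-\|y\|_2^2/2\big),$$

where $\chi_z$ is continuous, nondecreasing and independent of $y$. At each $z$, a nontrivial threshold on $g_y(z)$ is therefore a threshold on the argument of $\chi_z$. So any set pseudo-shattered by the $g_y$ is pseudo-shattered by affine functions, and the pseudo-dimension is at most $d+1$. Continuity in $y$ gives pointwise measurability.

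Apply relative approximation with $\kappa=1/n$, $\eta=\varepsilon/10$ and $\zeta'=\zeta/K^2$, noting that $n\ge4$. After multiplying by $n$ and using $\bar p\le1$, we get, for all $y$,

$$|\hat p_{k,t}(y)-\bar p(y)|\le\eta\big(|\hat p_{k,t}(y)-\bar p(y)|+3\big).$$

Hence the sampling error is at most $3\eta/(1-\eta)\le\varepsilon/3$.

**Detection.** By a union bound over $(k,t)$, with probability at least $1-\zeta$,

$$p_t(y)\le\hat p_{k,t}(y)+2\varepsilon/3\le p_t(y)+\varepsilon\quad\text{for all }k,t\text{ and }y\in V_k.$$

Taking minima and maxima proves (2). Now let $\delta'\in\mathcal T$ attain $\Delta_{\mathcal T}$. By (2), (4) and (3),

$$\hat S(f)\ge\min_kp_t(\delta'(x_k))\ge\Phi(\Phi^{-1}(\pi)-\Delta_{\mathcal T})>\tau.$$

Finally, $\rho=\sqrt{2C}$ gives $\log n=C+O(\sqrt{C+1})$, and the query bound follows. ∎

### A.3 Proof of Theorem 4.2

Let $H$ be the CDF of a shadow score. Represent the scores as $H^{-1}(U_i)$ with independent uniform $U_i$, so that $\tau=H^{-1}(U_{(N+1-b)})$. By dominance, the conditional FPR is at most $1-H(\tau)\le1-U_{(N+1-b)}$. The last variable has law $\mathrm{Beta}(b,N+1-b)$. ∎

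### A.4 Proof of Theorem 4.3

(a) Let $(\delta,t)$ attain $S(f)$. By (4), $p_t(x_k)\ge\Phi(\Phi^{-1}(S(f))-r)$ for every $k$. Averaging over $k$ and rearranging gives $S(f)\le\Phi(\Phi^{-1}(s(f))+r)$. With probability at least $1-N\zeta$, (2) holds for all shadow models. Order statistics preserve the resulting inequalities.

(b) The competing detector has FPR at least $(1-\zeta)\Pr(S\ge\pi_0)$ under the benign law. Hence $\Pr(S\ge\pi_0)\le\alpha+\zeta$. By (2), each shadow score is at least $\pi_0+\varepsilon$ with probability at most $\alpha+2\zeta$. By Hoeffding's inequality, the probability that $b$ or more scores are this large is at most $e^{-2N\xi^2}$. ∎

### A.5 Proofs of Theorem 4.4 and Corollary 4.5

**Lemma A.2.** *Let $V$ be nonempty and compact, let $r=\sqrt{2C(V)}$, and let $a\ge0$. Suppose a finite measure $\mu$ satisfies $\mu(B)\ge1/3$ whenever $P_y(B)\ge\Phi(a)$ for some $y\in V$. Then $\mu(\mathbb R^d)\ge\frac13e^{r^2/2-ar}$.*

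*Proof.* If $r<a$, the exponent is nonpositive and $B=\mathbb R^d$ proves the claim. Otherwise let $\lambda^*$ achieve capacity, and put

$$L_y=\frac{dP_y}{d\nu^*},\qquad h=e^{r^2/2-ar},\qquad B_y=\{L_y\ge h\}.$$

For $\lambda^*$-almost every $y$, we have $\mathrm{KL}(P_y\|\nu^*)=r^2/2$. Lemma A.1(b) then gives $P_y(B_y)\ge\Phi(a)$, so $\mu(B_y)\ge1/3$. On the other hand, for every $z$,

$$\int\mathbf 1\{z\in B_y\}\,\lambda^*(dy)\le\frac1h\int L_y(z)\,\lambda^*(dy)=\frac1h .$$

Integrating against $\mu$ gives $1/3\le\mu(\mathbb R^d)/h$. ∎

*Proof of Theorem 4.4.* Let $\mu(B)$ be the expected number of queries in $B$ when the inspected model $f$ is drawn from the benign law. Then $\mu(\mathbb R^d)\le Q$.

Given a target $t$, let $f_B$ equal $t$ on $B\setminus\{x_1,\dots,x_K\}$ and equal $f$ elsewhere. Run the detector on $f$ and on $f_B$ with the same coins and shadow models. The runs agree unless the run on $f$ queries $B$. So whenever $S(f_B)\ge\pi$ almost surely,

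$$\mu(B)\ge\tfrac23-\tfrac13=\tfrac13.\tag{8}$$

(a) Here $C=C(U)$. Define $\mu'(B)=\sum_k\mu(x_k+B)$, a measure of mass at most $KQ$. Suppose $P_v(B)\ge\pi$ for some $v\in U$. Relabeling $\bigcup_k(x_k+B)$ gives the trigger $x\mapsto x+v$ robustness at least $\pi$, so (8) yields $\mu'(B)\ge1/3$. Apply Lemma A.2 to $U$ and $\mu'$.

(b) Choose $k$ with $C(V_k)=C$ and a target $t\ne k$. Let $f_0$ equal $k$ on $\{f^*=k\}$ and $t$ elsewhere, and then reset $f_0(x_j)=j$ for all $j$. For every $\delta\in\mathcal T$, this model has

$$p_k(\delta(x_k))\ge\pi,\qquad p_t(\delta(x_j))\ge\pi\quad(j\ne k).$$

Each label thus has probability at most $1-\pi$ at some triggered sample, so $S(f_0)\le1-\pi$.

If $P_y(B)\ge\pi$ for some $y=\delta(x_k)\in V_k$, relabeling $B$ gives $(\delta,t)$ robustness at least $\pi$. Apply (8) and Lemma A.2 to $V_k$ and $\mu$. ∎

*Proof of Corollary 4.5.* The lower bound is Theorem 4.4(b). For the upper bound, run IRD with the best priors, $N=2$ shadow models from the benign law, $b=1$, $\varepsilon=\pi-\frac12$ and $\zeta=\frac19$. The FPR is at most $1/3$ by Theorem 4.2. With probability at least $2/3$, (2) holds for both shadow models and the inspected model. In that case $S(f)\ge\pi$ implies $\hat S(f)\ge\pi>\frac12\ge\tau$. Theorem 4.1 bounds the number of queries. ∎

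### A.6 Proof of Theorem 4.6

For each $k$, apply Lemma A.1(c) with $y=\delta(x_k)$, $A=\{f=t\}$ and $a=\Phi^{-1}(\min\{\pi,\frac12\})$. This proves the inequality, and shows that $S(f)\ge\pi$ implies $s_\nu(f)\ge\beta$.

Estimate each $\nu_k(f=t)$ from $O(\beta^{-1}\log(K/\zeta))$ samples of $\nu_k$. Apply the multiplicative Chernoff bounds and a union bound over $(k,t)$. With probability at least $1-\zeta$, all probabilities at least $\beta$ are estimated above $3\beta/4$, and all those at most $\beta/2$ are estimated below it. Comparing the plug-in estimate of $s_\nu(f)$ with $3\beta/4$ then separates the two cases. The standard Gaussian tail estimate gives $\log(1/\beta)=\rho^2/2+O(\rho+1)$. ∎

### A.7 Proof of Proposition 5.1

Let $y\in V_k$ lie in the set with center $c$ and projection $\Pi$. Put $s=R^2/p$, or $s=0$ if $p=0$. As measures, $\nu_k\ge\frac1M\mathcal N(c,I+s\Pi)$. The formula for the divergence between Gaussians gives

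$$\mathrm{KL}(P_y\|\nu_k)\le\log M+\frac p2\log(1+s)+\frac12\left(\frac{p+\|\Pi(y-c)\|_2^2}{1+s}-p\right)+\frac12\|(I-\Pi)(y-c)\|_2^2 .$$

The third term is nonpositive and the fourth is at most $r^2/2$. The inequality $C\le\rho^2/2$ follows from the redundancy–capacity theorem. ∎
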